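# A Matching Proof of the Rate of Convergence for Sparse Median Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han, Liu and Caffo (2013) estimate the sparse median of several nonparanormal graphical models. Their main theorem bounds the Hamming error by $2\sum_t\delta_t/u^*$, where $\delta_t$ bounds the error on the $t$-th dataset and $2u^*$ is a gap between edge counts. This note proves the theorem by matching each missed edge with a spurious edge and summing one inequality over the matched pairs. The argument needs no threshold, auxiliary graph or assumption on ties in the estimated counts. It lowers the constant from 2 to 1, which is optimal for the underlying deterministic inequality. A complete proof of consistency is also included.

## 1 Introduction

A conditional independence graph records which coordinates of a random vector remain dependent once all the others are given. In studies such as brain imaging, every subject has a graph of their own, and a single summary of the population is wanted. Building on the median graphs of Jiang et al. (2001), Han, Liu and Caffo (2013), hereafter HLC, proposed the *sparse median graph*. This is the graph with $s$ edges whose total Hamming distance to the individual graphs is least. Their estimator first estimates each individual graph and then keeps the $s$ most frequent edges. A journal version appeared as Han et al. (2016); all numbering and comparisons here refer to the 2013 text.

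The main result of HLC is their Theorem 5.3, which converts error bounds for the individual graphs into an error bound for the median. Its proof has three stages. First, an auxiliary graph is built by thresholding the estimated edge counts at the midpoint of the population gap, and its distance to the target is bounded by sorting the margins. Second, its size is estimated in order to compare it with the estimator. Third, the two comparisons are joined by the triangle inequality. Later work on top-$k$ selection also passes through a threshold (Chen et al., 2022, Lemma 3.1; Shen and Kolaczyk, 2026, Lemma 9). The lemma of Chen et al. can replace the last two stages, and it leads to the same constant 2.

In this note the estimator is compared with the target directly. They have the same number of edges, so their disagreements come in pairs, each consisting of a missed edge and a spurious edge. Reversing the order of such a pair takes at least $2u^*$ errors in the individual graphs, and different pairs use different errors. This count replaces all three stages.

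Exchange arguments of this kind are classical, and no novelty is claimed for the principle. Its closest statistical relative is the variational $\sin\Theta$ theorem of Vu and Lei (2013, Corollary 4.1), which weighs the optimality of an estimated subspace against a population eigengap. For diagonal matrices, that theorem gives a summed form of the pairwise inequality used below. None of these results is invoked in the proofs. The rate theorem is proved from the definitions, and consistency needs only the two textbook facts stated in Section 2.2.

Section 2 fixes notation, Section 3 describes the model, and Section 4 defines the estimator. Section 5 contains the theorems, numbered as in HLC. Section 6 treats the sharpness of the constant and a variant of the sparsity constraint, and Section 7 concludes. The proof of the main result, Theorem 5.3, depends only on Equations (3.2) and (4.3).

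## 2 Background

A graph $\mathcal G$ on $d$ nodes is identified with its edge set, a subset of $\mathcal P:=\{(j,k):1\le j<k\le d\}$, and with its indicator vector $(\mathcal G_e)_{e\in\mathcal P}$. Its number of edges is $\|\mathcal G\|_H$, and the Hamming distance between two graphs is
$$\|\mathcal G-\mathcal G'\|_H:=\sum_{e\in\mathcal P}|\mathcal G_e-\mathcal G'_e|.$$
For a matrix $\mathbf A$, put $\|\mathbf A\|_{\max}:=\max_{j,k}|\mathbf A_{jk}|$ and $\|\mathbf A\|_1:=\max_k\sum_j|\mathbf A_{jk}|$. Expanding an entry of a product gives
$$\|\mathbf{AB}\|_{\max}\le\|\mathbf A\|_{\max}\|\mathbf B\|_1\quad\text{and}\quad\|\mathbf{AB}\|_{\max}\le\|\mathbf A^\top\|_1\|\mathbf B\|_{\max}.\tag{2.1}$$

### 2.1 The Nonparanormal

**Definition 2.1** (Liu et al., 2009). *Let $\boldsymbol\Sigma$ be a positive definite correlation matrix, and let $f=(f_1,\dots,f_d)$ consist of strictly increasing functions. The notation $\boldsymbol X\sim NPN_d(\boldsymbol\Sigma,f)$ means that $f(\boldsymbol X):=(f_1(X_1),\dots,f_d(X_d))^\top\sim N_d(\boldsymbol 0,\boldsymbol\Sigma)$. The graph of $\boldsymbol X$ is $\{(j,k)\in\mathcal P:\boldsymbol\Omega_{jk}\neq0\}$, where $\boldsymbol\Omega:=\boldsymbol\Sigma^{-1}$.*

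### 2.2 Rank-based Estimator

Given $n\ge2$ independent copies $\boldsymbol x_1,\dots,\boldsymbol x_n$ of $\boldsymbol X$, Liu et al. (2012) estimate $\boldsymbol\Sigma$ by the symmetric matrix $\widehat{\mathbf R}$ with unit diagonal and off-diagonal entries
$$\widehat{\mathbf R}_{jk}:=\sin\Big(\frac\pi2\widehat\tau_{jk}\Big),\qquad\widehat\tau_{jk}:=\frac2{n(n-1)}\sum_{i<i'}\operatorname{sign}\big\{(x_{ij}-x_{i'j})(x_{ik}-x_{i'k})\big\}.\tag{2.2}$$
Two classical facts will be applied to this estimator.

- **Sheppard's formula** (see Kruskal, 1958). A centered Gaussian pair $(Z_1,Z_2)$ with correlation $\rho$ satisfies $\mathbb E\operatorname{sign}(Z_1Z_2)=\frac2\pi\arcsin\rho$.
- **Bounded differences** (McDiarmid, 1989). Let $g$ be a function of $n$ independent random arguments, and suppose that changing any one argument changes $g$ by at most $c$. Then $\mathbb P(|g-\mathbb Eg|\ge x)\le2\exp\{-2x^2/(nc^2)\}$ for all $x>0$.

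## 3 Models and Concepts

### 3.1 Models

There are $T$ datasets. The $t$-th consists of $n_t\ge2$ independent copies of $\boldsymbol X_t\sim NPN_d(\boldsymbol\Sigma^t,f^t)$. Write $\boldsymbol\Omega^t:=[\boldsymbol\Sigma^t]^{-1}$, and let $\mathcal G^t$ be the graph of $\boldsymbol X_t$. The datasets may depend on one another.

### 3.2 Sparse Median Graphs

Fix an integer $s$ with $1\le s<|\mathcal P|$.

**Definition 3.1** (HLC). *A sparse median graph $\mathcal G_s^*$ is a minimizer of $\sum_{t=1}^T\|\mathcal G-\mathcal G^t\|_H$ among the graphs $\mathcal G$ with exactly $s$ edges. The model is identifiable if this minimizer is unique.*

Let $\zeta_e:=\sum_t\mathcal G^t_e$ be the count of the edge $e$. List the counts as $\zeta^{(1)}\ge\zeta^{(2)}\ge\cdots$, and set $u^*:=(\zeta^{(s)}-\zeta^{(s+1)})/2$. Inserting $e$ into a graph removes $\zeta_e$ disagreements with the $\mathcal G^t$ and creates $T-\zeta_e$ new ones. Therefore
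$$\sum_t\|\mathcal G-\mathcal G^t\|_H=\sum_t\|\mathcal G^t\|_H+\sum_{e\in\mathcal G}(T-2\zeta_e).\tag{3.1}$$
It follows, as HLC observe, that the sparse median graphs are exactly the sets of $s$ edges with the largest counts. In particular, the model is identifiable if and only if $u^*>0$, and
$$\zeta_e-\zeta_{e'}\ge2u^*\qquad\text{whenever }e\in\mathcal G_s^*\text{ and }e'\notin\mathcal G_s^*.\tag{3.2}$$

## 4 Methods

The estimator of HLC has two steps. The first computes $\widehat{\mathbf R}^t$ from the $t$-th dataset by (2.2) and solves the CLIME program of Cai et al. (2011):
$$\widehat{\boldsymbol\Omega}^t\in\operatorname*{argmin}_{\mathbf M}\Big\{\sum_{j,k}|\mathbf M_{jk}|:\ \|\widehat{\mathbf R}^t\mathbf M-\mathbf I_d\|_{\max}\le\lambda_t\Big\}.\tag{4.1}$$
If the program is infeasible, put $\widehat{\boldsymbol\Omega}^t:=\mathbf 0$. The estimated graph is $\widehat{\mathcal G}^t:=\{(j,k)\in\mathcal P:|\widehat{\boldsymbol\Omega}^t_{jk}|>\gamma_t\}$. Both $\lambda_t$ and $\gamma_t$ are positive tuning parameters.

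The second step takes a sparse median of the estimated graphs, with ties broken arbitrarily:
$$\widehat{\mathcal G}_s^*\in\operatorname*{argmin}_{\|\mathcal G\|_H=s}\ \sum_t\|\mathcal G-\widehat{\mathcal G}^t\|_H.\tag{4.2}$$
Let $\widehat\zeta_e:=\sum_t\widehat{\mathcal G}^t_e$. Equation (3.1), applied to the estimated graphs, shows that
$$\widehat\zeta_{e'}\ge\widehat\zeta_e\qquad\text{whenever }e'\in\widehat{\mathcal G}_s^*\text{ and }e\notin\widehat{\mathcal G}_s^*.\tag{4.3}$$

**Remark 4.1.** HLC print the constraint in (4.2) as $\|\mathcal G\|_H\le s$. However, their target, their closed form for the estimator and their proof of Theorem 5.3 all use exactly $s$ edges, and that convention is followed here. Section 6.2 treats the printed constraint. Two evident misprints have also been corrected: the sign in (2.2) applies to the whole product, and $\gamma_t$ is compared with an absolute value.

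## 5 Theoretical Properties

The first result concerns a single dataset. Up to constants it is due to Cai et al. (2011) and Liu et al. (2012), from whom HLC import it. It is proved here so that consistency does not rest on that citation. The proof follows those papers, shortened by a matrix identity of the kind used by Cai et al. (2016).

**Theorem 5.1** (Recovery of one graph). *Fix $\epsilon_1>0$ and $C_0\ge\pi\sqrt{4+2\epsilon_1}$. Suppose that $\|\boldsymbol\Omega^t\|_1\le M_d$, and take*
$$\lambda_t=C_0M_d\sqrt{\frac{\log d}{n_t}},\qquad\gamma_t=4M_d\lambda_t.$$
*If $|\boldsymbol\Omega^t_{jk}|\ge2\gamma_t$ for every $(j,k)\in\mathcal G^t$, then $\mathbb P(\widehat{\mathcal G}^t\ne\mathcal G^t)\le d^{-\epsilon_1}$.*

*Proof.* Drop the index $t$ and put $y:=C_0\sqrt{\log d/n}$. The functions $f_j$ preserve the signs of differences, and $f(\boldsymbol x_i)-f(\boldsymbol x_{i'})\sim N_d(\boldsymbol 0,2\boldsymbol\Sigma)$ for $i\ne i'$. Sheppard's formula therefore gives $\boldsymbol\Sigma_{jk}=\sin(\frac\pi2\mathbb E\widehat\tau_{jk})$. Changing one observation changes $\widehat\tau_{jk}$ by at most $4/n$. Since the sine is 1-Lipschitz, the bounded differences inequality yields
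$$\mathbb P(\|\widehat{\mathbf R}-\boldsymbol\Sigma\|_{\max}>y)\le\sum_{j<k}\mathbb P\Big(|\widehat\tau_{jk}-\mathbb E\widehat\tau_{jk}|>\frac{2y}\pi\Big)\le d^2e^{-ny^2/(2\pi^2)}\le d^{-\epsilon_1}.$$

Suppose now that $\|\widehat{\mathbf R}-\boldsymbol\Sigma\|_{\max}\le y$. By (2.1),
$$\|\widehat{\mathbf R}\boldsymbol\Omega-\mathbf I_d\|_{\max}=\|(\widehat{\mathbf R}-\boldsymbol\Sigma)\boldsymbol\Omega\|_{\max}\le yM_d=\lambda,$$
so $\boldsymbol\Omega$ is feasible in (4.1). That program separates over columns, and hence $\|\widehat{\boldsymbol\Omega}\|_1\le\|\boldsymbol\Omega\|_1\le M_d$. Because $\boldsymbol\Omega$ and $\widehat{\mathbf R}$ are symmetric,
$$\widehat{\boldsymbol\Omega}-\boldsymbol\Omega=\boldsymbol\Omega(\widehat{\mathbf R}\widehat{\boldsymbol\Omega}-\mathbf I_d)-(\widehat{\mathbf R}\boldsymbol\Omega-\mathbf I_d)^\top\widehat{\boldsymbol\Omega}.$$
Applying (2.1) to both terms gives $\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_{\max}\le2M_d\lambda=\gamma/2$. Thus $|\widehat{\boldsymbol\Omega}_{jk}|\ge3\gamma/2$ on the edges of $\mathcal G$, and $|\widehat{\boldsymbol\Omega}_{jk}|\le\gamma/2$ on the other pairs. Hence $\widehat{\mathcal G}=\mathcal G$. □

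Consistency follows by the same union bound as in HLC, whose statement has $4Td^{-\epsilon_1}$ on the right.

**Theorem 5.2** (Consistency). *If the model is identifiable and the conditions of Theorem 5.1 hold for every $t$, then*
$$\mathbb P(\widehat{\mathcal G}_s^*\ne\mathcal G_s^*)\le Td^{-\epsilon_1}.$$

*Proof.* Outside an event of probability at most $Td^{-\epsilon_1}$, one has $\widehat{\mathcal G}^t=\mathcal G^t$ for all $t$. Then (4.2) is the problem in Definition 3.1, whose only solution is $\mathcal G_s^*$. □

The main theorem uses neither of the preceding results, and it allows the $\widehat{\mathcal G}^t$ to come from any estimation method.

**Theorem 5.3** (Rate of convergence). *If the model is identifiable, then for any graphs $\widehat{\mathcal G}^1,\dots,\widehat{\mathcal G}^T$, every solution of (4.2) satisfies*
$$\|\widehat{\mathcal G}_s^*-\mathcal G_s^*\|_H\le\frac1{u^*}\sum_{t=1}^T\|\widehat{\mathcal G}^t-\mathcal G^t\|_H.\tag{5.1}$$
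*Consequently, if the events $\mathcal A_t:=\{\|\widehat{\mathcal G}^t-\mathcal G^t\|_H\le\delta_t\}$ have probability $1-o(d^{-\epsilon_2})$, then*
$$\mathbb P\Big(\|\widehat{\mathcal G}_s^*-\mathcal G_s^*\|_H\le\frac{\sum_{t=1}^T\delta_t}{u^*}\Big)\ge1-\sum_{t=1}^T\mathbb P(\mathcal A_t^c)=1-o(Td^{-\epsilon_2}).\tag{5.2}$$

When $T$ grows with $d$, the term $o(d^{-\epsilon_2})$ is understood to be uniform in $t$, as is implicit in HLC.

*Proof.* Both $\mathcal G_s^*$ and $\widehat{\mathcal G}_s^*$ have $s$ edges. The missed edges $e\in\mathcal G_s^*\setminus\widehat{\mathcal G}_s^*$ can therefore be matched one to one with the spurious edges $e'\in\widehat{\mathcal G}_s^*\setminus\mathcal G_s^*$. By (3.2) and (4.3), each matched pair satisfies
$$2u^*\le(\zeta_e-\zeta_{e'})+(\widehat\zeta_{e'}-\widehat\zeta_e)\le|\widehat\zeta_e-\zeta_e|+|\widehat\zeta_{e'}-\zeta_{e'}|.\tag{5.3}$$
There are $\frac12\|\widehat{\mathcal G}_s^*-\mathcal G_s^*\|_H$ pairs, and they are disjoint. Summing over them gives
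$$u^*\|\widehat{\mathcal G}_s^*-\mathcal G_s^*\|_H\le\sum_{e\in\mathcal P}|\widehat\zeta_e-\zeta_e|\le\sum_{e\in\mathcal P}\sum_t|\widehat{\mathcal G}^t_e-\mathcal G^t_e|=\sum_t\|\widehat{\mathcal G}^t-\mathcal G^t\|_H,$$
which is (5.1). On $\bigcap_t\mathcal A_t$ the last sum is at most $\sum_t\delta_t$, so a union bound gives (5.2). □

**Remark 5.4.** Theorem 5.3 of HLC asserts the bound $2\sum_t\delta_t/u^*$ with the same probability, under the additional conditions of Theorem 5.1. It is therefore implied by (5.2). HLC also assume that the estimated counts have no tie at rank $s$, which is not needed here.

## 6 Applications

This section answers two further questions about the bound. Neither answer is needed for the proofs above.

### 6.1 Sharpness of the Constant

Let $T=2r+1$ with $r\ge1$, and suppose that $|\mathcal P|\ge2s+T$. Choose disjoint sets $A$ and $B$ of $s$ edges each, and distinct edges $c_1,\dots,c_T$ outside $A\cup B$. Put $\mathcal G^t:=A\cup\{c_t\}$. Then $\mathcal G_s^*=A$ and $u^*=(T-1)/2=r$.

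Let $\widehat{\mathcal G}^t:=B\cup\{c_t\}$ for $t\le r+1$, and $\widehat{\mathcal G}^t:=\mathcal G^t$ otherwise. The estimated counts equal $r+1$ on $B$ and are at most $r$ elsewhere, so $\widehat{\mathcal G}_s^*=B$. The left side of (5.1) is $2s$, and the right side is $2s(r+1)/r$. Letting $r$ grow shows that no constant smaller than 1 is valid in (5.1). This example concerns arbitrary input graphs and is not a lower bound on the risk of the CLIME-based procedure.

### 6.2 Graphs with at Most $s$ Edges

Let $\widetilde{\mathcal G}_s$ minimize the objective of (4.2) subject to $\|\mathcal G\|_H\le s$. Without a further assumption, this estimator need not be consistent for $\mathcal G_s^*$.

For example, take $T=s=3$ and $d\ge4$, and let $\mathcal G^1,\mathcal G^2,\mathcal G^3$ be distinct graphs with one edge each. Then $u^*=1/2$, and $\mathcal G_s^*$ is their union. If all three are recovered exactly, every term $T-2\widehat\zeta_e$ is positive, so $\widetilde{\mathcal G}_s$ is empty by (3.1). The theorems of HLC must therefore be read with exactly $s$ edges.

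More generally, if $\zeta^{(s)}\le T/2$, then deleting a least frequent edge of $\mathcal G_s^*$ does not increase (3.1). In that case $\mathcal G_s^*$ is not the unique solution even when the first step makes no errors. The matching argument covers the remaining case.

**Proposition 6.1.** *If $v^*:=\min\{u^*,\ \zeta^{(s)}-T/2\}$ is positive, then*
$$\|\widetilde{\mathcal G}_s-\mathcal G_s^*\|_H\le\frac1{v^*}\sum_t\|\widehat{\mathcal G}^t-\mathcal G^t\|_H.$$

*Proof.* Since $\|\widetilde{\mathcal G}_s\|_H\le s$, each spurious edge $e'$ can be matched with its own missed edge $e$. Exchanging $e'$ for $e$ cannot lower the objective, so $\widehat\zeta_{e'}\ge\widehat\zeta_e$ and (5.3) holds.

If a missed edge $e$ is left unmatched, then $\|\widetilde{\mathcal G}_s\|_H<s$. Inserting $e$ is then feasible and cannot lower the objective, so $\widehat\zeta_e\le T/2$. Hence $|\widehat\zeta_e-\zeta_e|\ge\zeta^{(s)}-T/2$.

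Summing over the pairs and the unmatched edges gives
$$v^*\|\widetilde{\mathcal G}_s-\mathcal G_s^*\|_H\le\sum_{e\in\mathcal P}|\widehat\zeta_e-\zeta_e|\le\sum_t\|\widehat{\mathcal G}^t-\mathcal G^t\|_H.\qquad\square$$

## 7 Discussion

The rate of convergence for sparse median graphs reduces to a deterministic count: each pair of mistakes in the median requires at least $2u^*$ mistakes in the individual graphs. The nonparanormal model is needed only to control those individual mistakes. Since (5.1) holds for every realization, any Hamming error bound for the first step, in probability or in expectation, passes directly to the median.

## References

Cai, T., Liu, W., and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106(494):594–607.

Cai, T. T., Liu, W., and Zhou, H. H. (2016). Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *The Annals of Statistics*, 44(2):455–488.

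Chen, P., Gao, C., and Zhang, A. Y. (2022). Partial recovery for top-$k$ ranking: Optimality of MLE and suboptimality of the spectral method. *The Annals of Statistics*, 50(3):1618–1652. Numbering as in arXiv:2006.16485.

Han, F., Han, X., Liu, H., and Caffo, B. (2016). Sparse median graphs estimation in a high-dimensional semiparametric model. *The Annals of Applied Statistics*, 10(3):1397–1426.

Han, F., Liu, H., and Caffo, B. (2013). Sparse median graphs estimation in a high dimensional semiparametric model. *arXiv preprint arXiv:1310.3223*.

Jiang, X., Münger, A., and Bunke, H. (2001). On median graphs: Properties, algorithms, and applications. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 23(10):1144–1151.

Kruskal, W. H. (1958). Ordinal measures of association. *Journal of the American Statistical Association*, 53(284):814–861.

Liu, H., Han, F., Yuan, M., Lafferty, J., and Wasserman, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. *The Annals of Statistics*, 40(4):2293–2326.

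Liu, H., Lafferty, J., and Wasserman, L. (2009). The nonparanormal: Semiparametric estimation of high dimensional undirected graphs. *Journal of Machine Learning Research*, 10:2295–2328.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics, 1989*, pages 148–188. Cambridge University Press.

Shen, H. and Kolaczyk, E. D. (2026). Consistent identification of top-$K$ nodes in noisy networks. *arXiv preprint arXiv:2605.24734*.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *The Annals of Statistics*, 41(6):2905–2947.
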